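# Move Reduction under One-Step Game Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player stochastic games in which the players move simultaneously. The metrics of de Alfaro, Majumdar, Raman and Stoelinga compare states by what the players can achieve, so two states can be close while having very different numbers of moves. We ask how many moves are needed, in the worst case, to approximate one step from a state with $n$ successors within $\varepsilon$. Throughout, $n\ge3$ is fixed and $\varepsilon\to0$.

Under the a priori metric, one can always delete all but $O(\varepsilon^{-n}\log(1/\varepsilon))$ moves, however many there were. For $n\ge5$ this is optimal, including the logarithm. If new moves may be designed, $n\ge4$, and all transition distributions lie within a constant distance $\gamma_n$ of uniform, then $O(\varepsilon^{-(n-2)/2})$ moves suffice. This is optimal up to a factor $\sqrt{\log(1/\varepsilon)}$, and it is the square root of the number needed under pure play. Without the restriction on the distributions, the exponent for new moves is $(1-o(1))n$ as $n$ grows.

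Under the a posteriori metric the answer is $\exp(\Theta(\varepsilon^{-(n-2)/2}))$, whether moves are deleted or designed.

## 1. Introduction

In a concurrent game, two players repeatedly choose moves at the same time, and each pair of moves determines a distribution over next states [15]. Such a game can be large because it has many states, or because it has many moves. A controller that picks a finely discretized input, for instance, may have an enormous number of moves that all lead to the same few states, with different probabilities.

De Alfaro, Majumdar, Raman and Stoelinga [7] studied two metrics on these games. The *a priori* metric compares the expectations that a player can guarantee for a valuation fixed in advance. The *a posteriori* metric compares the successor distributions themselves. They proved that the two agree on Markov decision processes (MDPs), that they differ on games, and that the first is characterized by the quantitative $\mu$-calculus. Algorithms were developed in [5]. Neither metric refers to the names of the moves, or to their number. This suggests a question that, to our knowledge, has not been considered: up to distance $\varepsilon$, how many moves does a state need?

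For MDPs the question is classical. The mixed moves at a state with $n$ successors form a polytope of distributions, and one step of either metric is the Hausdorff distance between polytopes. The worst-case answer is then $\Theta(\varepsilon^{-(n-2)/2})$, by the theory of polytope approximation [4, 8].

For games, the closest results are of three kinds. Althöfer [2] and Lipton and Young [11] showed that a single matrix game has $\varepsilon$-optimal strategies with support $O(\varepsilon^{-2}\log m)$, where $m$ is the opponent's number of moves; a matching lower bound appears in [10]. Sandholm and Singh [13] bound the loss caused by a given abstraction of states and moves. Akian, Gaubert and Hochart [1] approximate payment-free Shapley operators by finite games of perfect information. Their net argument yields $O(\varepsilon^{-(n-2)})$ moves, and we take it as our baseline. These results do not say how many of the given moves must be kept, or what an approximating game can gain from being concurrent.

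We first consider *deleting* moves. We prove that $O(\varepsilon^{-n}\log(1/\varepsilon))$ moves per player suffice in the one-step a priori metric, and that this is tight for $n\ge5$. The lower bound has to deal with cancellation: deleting moves of one player lowers the value, and deleting moves of the other raises it. We construct a game in which three groups of moves force one another to be kept.

We then consider *replacing* the moves by new ones. For $n\ge4$, and for transition distributions close enough to uniform, we halve the baseline exponent: $O(\varepsilon^{-(n-2)/2})$ moves suffice, as they do for MDPs. Each player describes half of the valuation, and mixed moves let each check the other's half. The exponent is optimal, and under pure play it cannot be brought below $n-2$. One might expect the same saving for all games, since an $m\times m$ table has order $m^2$ parameters. An information-theoretic argument shows otherwise: for unrestricted distributions the exponent is $(1-o(1))n$ as $n\to\infty$.

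Finally, we show that the one-step a posteriori metric requires $\exp(\Theta(\varepsilon^{-(n-2)/2}))$ moves, for both deletion and replacement. Thus the exchange of quantifiers that separates the two metrics also separates polynomial from exponential descriptions of a state.

## 2. Games and Distances

We write $\mathrm{Dist}(X)$ for the probability distributions on a finite set $X$, and $\mathbf 1\{\cdot\}$ for the indicator of a condition. We fix a set $S$ of $n\ge3$ states, and put
$$D=n-2 .$$
The uniform distribution on $S$ is $\upsilon$, and the point mass at $u$ is $\mathbf e_u$. The letter $\gamma$ denotes a constant in $(0,1/n]$. Asymptotic notation refers to $\varepsilon\to0$, with constants that depend only on $n$ and $\gamma$. The games in the lower bounds depend on $\varepsilon$.

### 2.1 Tables

The moves at one state of a game structure form a *table* $A:I\times J\to\mathrm{Dist}(S)$. The finite nonempty sets $I$ and $J$ contain the moves of player 1 (rows) and of player 2 (columns). The *size* of $A$ is $\max(|I|,|J|)$. A *subtable* is a restriction to nonempty sets of rows and columns. We extend $A$ bilinearly to mixed moves $x\in\mathrm{Dist}(I)$ and $y\in\mathrm{Dist}(J)$. We call $A$ *$\gamma$-weak* if $\|A(i,j)-\upsilon\|_1\le\gamma$ for all $i,j$.

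**Predecessor operators.** For a valuation $k\in\mathbb R^S$, let
$$\mathrm{Pre}_A(k)=\max_x\min_y\langle A(x,y),k\rangle,\qquad \mathrm{Pre}^\Gamma_A(k)=\max_i\min_j\langle A(i,j),k\rangle .$$
These are the mixed and the pure operator of [7]. Both are 1-Lipschitz in the sup norm, and both commute with $k\mapsto\lambda k+c$ for $\lambda\ge0$ and $c\in\mathbb R$.

**Distances.** The *a priori distance* between tables is
$$[A\simeq B]=\max_{k\in[0,1]^S}|\mathrm{Pre}_A(k)-\mathrm{Pre}_B(k)| .$$
The *pure distance* is defined in the same way from $\mathrm{Pre}^\Gamma$. The *a posteriori distance* $[A\cong B]$ is the larger of $[A\sqsubseteq B]$ and $[B\sqsubseteq A]$, where
$$[A\sqsubseteq B]=\sup_x\,\inf_{x'}\,\sup_{y'}\,\inf_y\,\sup_{k\in[0,1]^S}\langle A(x,y)-B(x',y'),k\rangle .$$

Suppose that $A$ and $B$ sit at two new states with equal observations, and that the states of $S$ are sinks at mutual distance 1. Then $[A\simeq B]$ and $[A\cong B]$ are exactly the a priori and the player-1 a posteriori bisimulation distances of [7] between the two new states. In particular, they satisfy the triangle inequality. We return to structures with more steps in Section 4.

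Let $\mathcal K$ be the set of valuations with minimum 0 and maximum 1. By homogeneity, the a priori and pure distances are attained on $\mathcal K$. Since $\mathcal K$ is a finite union of $D$-dimensional cubes, it has an $\varepsilon$-net of $O(\varepsilon^{-D})$ points.

**Lemma 2.1.** *For the a priori or the a posteriori distance, let $\mathcal F$ be a family of tables with pairwise distances greater than $3\varepsilon$. If every member is within $\varepsilon$ of a table of size at most $m$, then $\log|\mathcal F|=O(m^2\log(1/\varepsilon))$.*

*Proof.* Make the approximating tables $m\times m$ by duplicating moves, and round their probabilities down to multiples of $\varepsilon/n$. Two tables with the same rounding have corresponding entries within $\varepsilon$ in $\ell_1$, so they are within $\varepsilon$ in both distances. Distinct members of $\mathcal F$ therefore give distinct roundings, and there are at most $(n/\varepsilon+1)^{nm^2}$ roundings. ∎

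### 2.2 Affine Games

Most of our examples are easier to describe in coordinates. An *affine game* is a finite matrix $M$ of affine functions of $\theta\in[0,1]^D$, in which the row player maximizes. Its *norm* is the largest sum of absolute values of the coefficients of an entry. Order $S$, and let $k_\theta=(0,\theta_1,\dots,\theta_D,1)$.

**Lemma 2.2.** *Let $M$ have norm at most $\Lambda$, and put $\lambda=\gamma/(2\Lambda)$. There is a $\gamma$-weak table $A$ with the same moves such that $\langle A(i,j),k_\theta\rangle=\langle\upsilon,k_\theta\rangle+\lambda M_{ij}(\theta)$.*

*Proof.* Replace the entry $c+\sum_ug_u\theta_u$ by $\upsilon+\lambda(-c-\sum_ug_u,\;g_1,\dots,g_D,\;c)$. ∎

**The grid game.** Let $N\ge1$ and $h=1/N$. Let $G=\{h/2,3h/2,\dots,1-h/2\}^D$ be the set of *centres*, and $Z=\{1,\dots,D\}\times\{0,h,\dots,1\}$ the set of *guards*. The grid game has rows $G$, columns $Z$, and entries
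$$W_{a,(u,c)}(\theta)=\operatorname{sgn}(a_u-c)\,(\theta_u-c)-h/2 .$$
Its norm is at most 3. Player 1 claims that $\theta=a$, and player 2 names a hyperplane that may separate $a$ from $\theta$.

**Lemma 2.3.** *For $a\in G$, let $y_a$ be uniform on the $2D$ guards $(u,a_u\pm h/2)$. At $\theta=a$, row $a$ earns at least $0$ against every guard, and exactly $0$ against $y_a$. Every other row earns at most $-h/(2D)$ against $y_a$.*

*Proof.* Row $a$ earns $|a_u-c|-h/2\ge0$. Against the two guards $(u,a_u\pm h/2)$, a row $a'$ earns $0$ and $0$ if $a'_u=a_u$. Otherwise it earns $0$ and $-h$, in some order. ∎

## 3. Move Reduction

### 3.1 Deleting Moves

We begin with a sampling lemma that serves both metrics. It applies the argument of [2, 11] to both players at once. Sampled rows then need to do well only against sampled columns, so the original number of moves drops out.

A *test* is a continuous function $g:K\to[0,1]$ on a nonempty compact set $K\subseteq[0,1]^S$. Its value on a table is
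$$V_A(g)=\max_x\ \min_{j\in J,\,k\in K}\bigl(\langle A(x,j),k\rangle-g(k)\bigr).$$

**Lemma 3.1.** *Given a table $A$ and $Q$ tests, there is a subtable $B$ of size $O(Q\varepsilon^{-2}\log(Q/\varepsilon))$ such that $|V_A(g)-V_B(g)|\le\varepsilon$ for each of the tests.*

*Proof.* For each test $g$, take an optimal $x$. The minimax theorem also gives a distribution $\nu$ on $J\times K$ under which $\langle A(i,j),k\rangle-g(k)$ has mean at most $V_A(g)$, for every row $i$. Draw $T$ rows from $x$ and $T$ pairs from $\nu$, with empirical distributions $\hat x$ and $\hat\nu$. All draws, for all tests, are independent. Let $B$ keep every row and column drawn.

Condition on the pairs drawn. For a test, a kept column $j$ and a set $U\subseteq S$, Hoeffding's inequality bounds the probability of $A(\hat x,j)(U)<A(x,j)(U)-\varepsilon$ by $e^{-2T\varepsilon^2}$. Every $k\in[0,1]^S$ is a convex combination of indicators. So if none of these events occurs, $\hat x$ witnesses $V_B(g)\ge V_A(g)-\varepsilon$.

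Condition instead on the rows drawn. For a test and a kept row, the mean under $\hat\nu$ exceeds $V_A(g)+\varepsilon$ with probability at most $e^{-T\varepsilon^2/2}$. If none of these events occurs, $V_B(g)\le V_A(g)+\varepsilon$.

The total failure probability is at most $Q^2T(2^n+1)e^{-T\varepsilon^2/2}$. This is less than 1 for some $T=O(\varepsilon^{-2}\log(Q/\varepsilon))$. ∎

The lower bound needs two more lemmas. Call a nonempty submatrix of an affine game *$\varepsilon$-faithful* if its value is within $\varepsilon$ of the value of the whole game at every $\theta\in[0,1]^D$. The first lemma lets us impose several requirements on the same moves.

**Lemma 3.2.** *Let $M'$ and $M''$ be affine games of norm at most $\Lambda$, with the same columns and disjoint sets of rows. There is an affine game $M$ of norm $O(\Lambda+1)$, on these columns and on all these rows, such that for $\varepsilon<1$ every $\varepsilon$-faithful submatrix of $M$ restricts to $\varepsilon$-faithful submatrices of $M'$ and of $M''$. The same is true with rows and columns exchanged.*

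*Proof.* Stack the two blocks
$$M'(3\theta_1,\theta_2,\dots,\theta_D),\qquad M''(3\theta_1-2,\theta_2,\dots,\theta_D)+6(6\Lambda+1)(\theta_1-\tfrac12).$$
Apart from the added term, all entries are bounded by $3\Lambda$ on the cube. Hence, where $\theta_1\le1/3$, each entry of the first block exceeds each entry of the second by at least 1. Where $\theta_1\ge2/3$, the reverse holds.

A faithful submatrix must therefore keep rows of both blocks. On each of the two regions, its value and that of $M$ are determined by the dominant block alone, and the region is mapped onto the whole cube. This proves the first claim. For the second, apply the first to the negated transposes. ∎

The second lemma supplies a matrix on which concentrated strategies do badly. Random matrices are used for this purpose in [10]. Here the conclusion must hold even when a quarter of the mass is placed arbitrarily.

**Lemma 3.3.** *Let $\varepsilon$ be sufficiently small, let $Q$ be an integer with $\varepsilon^{-5/2}\le Q\le\varepsilon^{-D}$, and put $R=\lceil\varepsilon^{-3}\rceil$ and $r=\lfloor\varepsilon^{-2}\ln(1/\varepsilon)/2560\rfloor$. There is a $\pm1$ matrix $\xi$, with $Q$ columns and $Q$ groups of $R$ rows, such that:*

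1. *the uniform distribution on any group earns at least $-\varepsilon$ against every column;*
2. *every distribution with mass at least $3/4$ on a set of at most $r$ rows earns less than $-2\varepsilon$ against some column.*

*Proof.* Choose the entries uniformly and independently. Property 1 fails with probability at most $Q^2e^{-R\varepsilon^2/2}=o(1)$.

For property 2, fix a distribution $x$ with $x(U)\ge1/2$, where $|U|\le r$. Let $X=\sum_ix_i\xi_i$ be its payoff against one column. We claim that
$$\Pr(X\le-4\varepsilon)\ge\varepsilon^{0.1}/576. \tag{1}$$
Put $\beta=16\varepsilon$. If some $x_i\ge\beta$, then $\Pr(X\le-\beta)\ge1/4$, because the sum of the other terms is symmetric. Assume now that all $x_i<\beta$.

Define another law $\Pr'$ on the column. Put each row of $U$ in a set $F$ independently with probability $\beta$, set $\xi_i=-1$ on $F$, and choose the other signs uniformly. The variable $x(F)$ has mean $\mu=\beta x(U)\ge\beta/2$ and variance at most $\beta\mu\le2\mu^2$. By the Paley–Zygmund inequality, $x(F)\ge\mu/2\ge4\varepsilon$ with probability at least $1/12$. Given $F$, the remaining sum is symmetric, so $\Pr'(X\le-4\varepsilon)\ge1/24$.

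The density of $\Pr'$ with respect to $\Pr$ is $\prod_{i\in U}(1-\beta\xi_i)$. Its second moment is $(1+\beta^2)^{|U|}\le\varepsilon^{-0.1}$. The Cauchy–Schwarz inequality now gives (1).

Let $s=\lceil\varepsilon^{-2.1}\rceil$. At most $(QR)^s$ distributions have all weights in $\frac1s\mathbb Z$, and
$$(QR)^s\exp(-Q\varepsilon^{0.1}/576)=o(1).$$
So we can fix $\xi$ with property 1 such that every such distribution, if it has mass at least $1/2$ on at most $r$ rows, earns at most $-4\varepsilon$ against some column.

Finally, let $x$ be as in property 2, and let $\hat x$ be the empirical distribution of $s$ draws from $x$. With probability at least $1-e^{-s/8}-Qe^{-s\varepsilon^2/2}>0$, it has mass at least $1/2$ on the same set of rows, and against every column it earns at least the payoff of $x$ minus $\varepsilon$. Hence $x$ earns at most $-3\varepsilon$ against some column. ∎

**Theorem 3.4.** *For deletion under the a priori distance:*

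1. *Every table is within $\varepsilon$ of one of its subtables of size $O(\varepsilon^{-n}\log(1/\varepsilon))$.*
2. *If $n\ge5$, then for every $\gamma$ there is a $\gamma$-weak table all of whose subtables within $\varepsilon$ of it have size $\Omega(\varepsilon^{-n}\log(1/\varepsilon))$.*

*Proof.* The test with $K=\{k\}$ and $g=0$ has value $\mathrm{Pre}_A(k)$. Apply Lemma 3.1, with error $\varepsilon/3$, to these tests for $k$ in an $(\varepsilon/3)$-net of $\mathcal K$. Since the operators are 1-Lipschitz and $D+2=n$, part 1 follows.

For part 2, by Lemma 2.2 it is enough to build an affine game of norm $O(1)$ whose $\varepsilon$-faithful submatrices are large. Take the grid game with $N=\lfloor1/(16D\varepsilon)\rfloor$, so that $h/(2D)\ge8\varepsilon$. For small $\varepsilon$, the number $L=D(N+1)$ of guards is less than $1/\varepsilon$. Identify $Z$ with $\mathbb Z/L\mathbb Z$. Since $D\ge3$, Lemma 3.3 applies with $Q=N^D$. Index the groups and the columns of $\xi$ by $G$. We use three games.

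- $M^1$ has rows $Z$, columns $Z$, and entries $\theta_1\mathbf 1\{j=i+1\}-(1-\theta_1)\mathbf 1\{j=i\}$.
- $M^2=-W^{\mathsf T}$ has rows $Z$ and columns $G$.
- $M^3$ has rows $G\times\{1,\dots,R\}$ and columns $Z\sqcup G$. Row $(a,i)$ has entry $W_{a,z}(\theta)$ in column $z\in Z$, and entry $\xi_{(a,i),b}$ in column $b\in G$.

By Lemma 3.2, combine $M^1$ and $M^2$ along their common rows. Then combine the result with $M^3$ along their common columns. An $\varepsilon$-faithful submatrix of the final game restricts to $\varepsilon$-faithful submatrices of all three, which we examine in turn.

Let $I'$ and $J'$ be the rows and columns kept in $M^1$. At $\theta_1=0$ the full value is $-1/L<-\varepsilon$. A kept row outside $J'$ would guarantee $0$, so $I'\subseteq J'$. At $\theta_1=1$ the full value is $1/L>\varepsilon$. A kept column $j$ with $j-1\notin I'$ would hold the value to $0$, so $J'-1\subseteq I'$. Thus $J'$ is closed under subtracting 1, and $I'=J'=Z$.

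In $M^2$, all rows are now known to be kept. At $\theta=b\in G$ the full value is at most $0$. If column $b$ were deleted, the mixed row $y_b$ would guarantee $8\varepsilon$, by Lemma 2.3. So all columns in $G$ are kept.

In $M^3$, all columns are therefore kept. At $\theta=a\in G$, the uniform distribution on group $a$ guarantees $-\varepsilon$ in the full game. Some distribution $x$ on the kept rows must then guarantee $-2\varepsilon$. Against $y_a$, rows of group $a$ earn $0$ and all other rows earn at most $-8\varepsilon$. Hence $x$ has mass at least $3/4$ on group $a$. By Lemma 3.3, more than $r$ rows of this group are kept. This holds for every $a$, and $rN^D=\Omega(\varepsilon^{-n}\log(1/\varepsilon))$. ∎

### 3.2 Replacing Moves

We now allow any table over $S$ as the approximation. We first record the baseline. Its upper bound is the net argument of [1, Corollary 4.5], written for tables.

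**Lemma 3.5.** *For each of the a priori and pure distances, every table is within $\varepsilon$ of a table of size $O(\varepsilon^{-D})$. For the pure distance and every $\gamma$, some $\gamma$-weak table requires size $\Omega(\varepsilon^{-D})$.*

*Proof.* Index the rows and columns of $B$ by an $(\varepsilon/2)$-net of $\mathcal K$. For the a priori distance, put $B(k,k')=A(x_k,y_{k'})$, where $x_k,y_k$ are optimal for $k$. For the pure distance, put $B(k,k')=A(i_k,j)$, where $i_k$ is an optimal pure row for $k$ and $j$ minimizes $\langle A(i_k,j),k'\rangle$. In either case, at a net point $k$, row $k$ guarantees the value for $A$, and column $k$ holds every row to that value. The operators thus agree on the net.

For the lower bound, embed the grid game by Lemma 2.2, with $h>4\varepsilon$ and $N=\Omega(1/\varepsilon)$. Its pure value is at least $0$ at the centres, and at most $-h/2$ wherever some $\theta_u$ is a multiple of $h$. Let $B$ be within $\lambda\varepsilon$. At each centre, for some row $i$, the concave function $\theta\mapsto\min_j\langle B(i,j)-\upsilon,k_\theta\rangle/\lambda$ is at least $-\varepsilon$. No row can do this at two centres, because between them lies a point where the function is at most $-h/2+\varepsilon<-\varepsilon$. So $B$ has at least $N^D$ rows. ∎

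**Mixed moves save a square root.** The next lemma allows the entries of a table to depend on the sorted values of $k$. Let $\mathcal L$ be the space of functions
$$\psi(k)=\sum_{\emptyset\ne U\subseteq S}c_U\min_{u\in U}k(u)\qquad\text{with}\quad\sum_Uc_U=0,$$
and call $\sum_U|c_U|$ the *weight* of $\psi$. By inclusion–exclusion, any expression built from coordinates of $k$ by $\max$ and $\min$ is a combination of such minima, with coefficients summing to 1. Differences of two such expressions therefore lie in $\mathcal L$.

**Lemma 3.6.** *Let $\Psi$ be a matrix with at most $m$ rows and $m$ columns, whose entries lie in $\mathcal L$ and have weight at most $\Lambda$. If $\gamma\le1/(n\Lambda)$, there is a table $B$ of size at most $n!\,m$ with $\mathrm{Pre}_B(k)=\langle\upsilon,k\rangle+\gamma\operatorname{val}\Psi(k)$ for all $k$.*

*Proof.* Each player chooses a move of $\Psi$ together with an ordering of $S$. If the selected entry has coefficients $c_U$, the outcome is $\upsilon+\gamma\sum_Uc_U\mathbf e_{u(U)}$. Here $u(U)$ is the first element of $U$ in player 2's ordering if $c_U>0$, and in player 1's ordering otherwise. The hypotheses make this a distribution.

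If player 1 lists the states by increasing $k$, each term $c_Uk(u(U))$ is at least $c_U\min_Uk$. If player 2 does so, each term is at most $c_U\min_Uk$. Each player can thus secure the stated value. ∎

**Theorem 3.7.** *Let $n\ge4$. For replacement under the a priori distance:*

1. *There is $\gamma_n>0$ such that every $\gamma_n$-weak table is within $\varepsilon$ of a table of size $O(\varepsilon^{-(n-2)/2})$.*
2. *For every $\gamma$, some $\gamma$-weak table requires size $\Omega\bigl(\varepsilon^{-(n-2)/2}/\sqrt{\log(1/\varepsilon)}\bigr)$.*

*Proof.* For part 2, restrict the grid game to each of its $2^{N^D}-1$ nonempty sets of rows. If one set contains $a$ and another does not, the two values at $\theta=a$ differ by at least $h/(2D)$, by Lemma 2.3. Take $N$ to be a sufficiently small constant multiple of $1/\varepsilon$, and apply Lemmas 2.2 and 2.1.

For part 1, let $A$ be $\gamma$-weak, and put $f(k)=(\mathrm{Pre}_A(k)-\langle\upsilon,k\rangle)/\gamma$. This is the value of a matrix of linear forms of $\ell_1$-norm at most 1. So $f$ is 1-Lipschitz, and $|f|\le1$ on $\mathcal K$. We construct a small matrix $\Psi$ whose value approximates $f$ on $\mathcal K$.

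*Coordinates.* Write the values of $k\in\mathcal K$ in increasing order as $0=\theta_0\le\theta_1\le\dots\le\theta_D\le\theta_{D+1}=1$. For an enumeration $\pi=(\pi_0,\dots,\pi_{D+1})$ of $S$, let
$$\Delta_\pi(k)=\sum_{u=0}^{D+1}|k(\pi_u)-\theta_u| .$$
On $\mathcal K$, each of the functions $1$, $\theta_u$ and $\Delta_\pi$ agrees with a member of $\mathcal L$. Indeed, order statistics are max–min expressions, $1=\theta_{D+1}-\theta_0$, $\theta_u=\theta_u-\theta_0$, and $|s-t|=\max(s,t)-\min(s,t)$.

*Two halves of a valuation.* Let $N=\lceil\varepsilon^{-1/2}\rceil$ and $\tau=N^{-2}\le\varepsilon$. Divide $[0,1]$ into equal closed intervals $X_1,\dots,X_N$. Let $\phi(t)$ be the distance from $t$ to the nearest multiple of $2/N$. The function $\phi$ is 1-Lipschitz and maps each interval isometrically onto $[0,1/N]$.

For $a\in\{1,\dots,N\}^D$ and $b\in\{0,\tau,\dots,N\tau\}^D$, let $z_u$ be the point of $X_{a_u}$ with $\phi(z_u)=b_u$. Let $F(\pi,a,b)$ be the value of $f$ at the valuation that assigns $0,z_1,\dots,z_D,1$ to $\pi_0,\dots,\pi_{D+1}$. Put
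$$\mathrm{err}_u(a,t)=2\operatorname{dist}(t,X_{a_u}),\qquad \mathrm{err}'_u(b,t)=|\phi(t)-b_u| .$$
If $t'$ is the point of $X_{a_u}$ nearest to $t$, then $|t-z_u|\le|t-t'|+|\phi(t')-b_u|\le\mathrm{err}_u(a,t)+\mathrm{err}'_u(b,t)$. Consequently
$$|F(\pi,a,b)-f(k)|\le\Delta_\pi(k)+\sum_{u=1}^D\bigl(\mathrm{err}_u(a,\theta_u)+\mathrm{err}'_u(b,\theta_u)\bigr). \tag{2}$$

*The moves.* A player makes either a *report* or a *probe*. The reports of player 1 are the pairs $(\pi,a)$, and those of player 2 are the vectors $b$. A probe is a pair $(u,c)$ with $1\le u\le D$ and $c\in\{0,\tau,\dots,1\}$. Define a payoff $E$ by:

| | report $b$ | probe $(u',c')$ |
|---|---|---|
| report $(\pi,a)$ | $F(\pi,a,b)-\Delta_\pi(k)$ | $-\mathrm{err}_{u'}(a,c')$ |
| probe $(u,c)$ | $\mathrm{err}'_u(b,c)$ | $\mathbf 1\{u=u'\}\cdot2\operatorname{sgn}(c-c')(2\theta_u-c-c')$ |

Given $k$, choose $D+1$ *honest* moves for each player: one report, and for each $u$ a probe $(u,c_u)$ with $|c_u-\theta_u|\le\tau$. The honest report of player 1 has $\Delta_\pi(k)=0$ and $\mathrm{err}_u(a,\theta_u)=0$ for all $u$. That of player 2 has $\mathrm{err}'_u(b,\theta_u)\le\tau$ for all $u$.

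Consider two probes on the same coordinate $u$. If $c$ is honest, the identity $2\theta_u-c-c'=(c-c')+2(\theta_u-c)$ shows that the payoff is at least $2|\theta_u-c'|-6\tau$. Symmetrically, if $c'$ is honest, the payoff is at most $-2|\theta_u-c|+6\tau$. Combine these bounds with (2), using that $\mathrm{err}_u$ is 2-Lipschitz and $\mathrm{err}'_u$ is 1-Lipschitz in $t$. For the sum of $E$ over the honest moves of one player, we obtain:

- for player 1, at least $f(k)-D\tau$ against any report, and at least $-6\tau$ against any probe;
- for player 2, at most $f(k)+3D\tau$ against any report, and at most $7\tau$ against any probe.

*Balancing reports and probes.* We add a side bet, in the manner of the matching-pennies gadgets of [6]. Let $\chi=-D$ on reports and $\chi=1$ on probes. Each player attaches a sign $\pm1$ to the move, and
$$\Psi\bigl((i,\sigma),(j,\sigma')\bigr)=(D+1)^2E(i,j)+\sigma\chi(j)+\sigma'\chi(i).$$
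Let a player choose uniformly among the honest moves, and choose independently a sign of mean $f(k)$. The mean of $\chi$ on the honest moves is $0$, so the opponent's sign contributes nothing. Up to $O(\tau)$, the player secures $(D+1)f(k)-Df(k)=f(k)$ against reports, and $0+f(k)$ against probes. This holds for both players, so $|\operatorname{val}\Psi(k)-f(k)|=O(\varepsilon)$ on $\mathcal K$.

Every entry of $\Psi$ is a combination of $1$, the $\theta_u$ and the $\Delta_\pi$, with coefficients bounded in terms of $n$. It thus agrees on $\mathcal K$ with a member of $\mathcal L$ of weight at most some $\Lambda\ge1$ that depends only on $n$. Take $\gamma=\gamma_n=1/(n\Lambda)$ and apply Lemma 3.6. The resulting table is within $O(\varepsilon)$ of $A$. Its size is $O(N^D+N^2)$, which is $O(\varepsilon^{-D/2})$ because $D\ge2$. Rescaling $\varepsilon$ completes the proof. ∎

**The saving fails in general.** The construction above uses the room between the entries of $A$ and the boundary of the simplex to pay for the probes. Without such room, a single move may have to describe almost the whole valuation. The table in the next proof is a Karchmer–Wigderson game [9], and the final step follows the lower bound for augmented indexing, a problem that goes back to [12].

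**Theorem 3.8.** *Let $q=n-1>e^6$, and put*
$$\alpha_n=\frac{q(\ln q-6)}{\ln(n\ln q)} .$$
*There is a table $A$ such that every table within a priori distance $\varepsilon$ of $A$ has $\Omega(\varepsilon^{-\alpha_n})$ rows. Moreover, $\alpha_n/n\to1$ as $n\to\infty$.*

*Proof.* The limit is immediate. Let $S=\{0,1,\dots,q\}$, $\eta=1/\ln q$ and $\rho=\eta/n$. Let $L$ be the largest integer with $\eta\rho^L\ge4\varepsilon$; for small $\varepsilon$ it is positive. We regard a permutation of $\{1,\dots,q\}$ as a vector in $\mathbb R^q$.

The rows of $A$ are the sequences $\Pi=(\pi_1,\dots,\pi_L)$ of permutations. A column consists of a level $l\in\{1,\dots,L\}$, permutations $\pi'_1,\dots,\pi'_{l-1}$, and a nonempty set $U\subseteq\{1,\dots,q\}$. To a row and a column we associate the vectors
$$a=\sum_{t=1}^L\rho^t\pi_t,\qquad b=\sum_{t<l}\rho^t\pi'_t+\rho^lw_U,$$
where $w_U$ equals $|U|$ on $U$ and $n$ elsewhere. Since $q\rho^t+n\rho^{t+1}\le n\rho^t$, backward induction shows that in each coordinate of either sum, the terms after level $t$ total at most $n\rho^{t+1}=\eta\rho^t$. In particular, $a,b\in[0,\eta]^q$.

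For every row and column there is a coordinate $u$ with $a_u\ge b_u$. If $\pi_t=\pi'_t$ for all $t<l$, take $u\in U$ with $\pi_l(u)\ge|U|$. Otherwise, at the first level $t$ where they differ, take $u$ with $\pi_t(u)\ge\pi'_t(u)+1$. Fix such a $u$, and let the entry of $A$ be
$$(\mathbf e_u+a_u\mathbf e_0)/(1+a_u).$$
Write $\bar a=(-1,a)$ and $\bar b=(-1,b)$. The entry gives expectation $0$ to $\bar a$, and expectation at most $0$ to $\bar b$. Therefore $\mathrm{Pre}_A(\bar a)\ge0\ge\mathrm{Pre}_A(\bar b)$ for all rows and columns.

Suppose that $[A\simeq B]\le\varepsilon$. These valuations lie in $[-1,1]^S$. So in $B$, player 1 has a mixed move $x_\Pi$ that guarantees at least $-2\varepsilon$ for $\bar a$, and player 2 has a mixed move $y_b$ that guarantees at most $2\varepsilon$ for $\bar b$.

Fix $\Pi$, a level $l$ and a rank $v\in\{1,\dots,q\}$. Let $b$ belong to the column with prefix $\pi_1,\dots,\pi_{l-1}$ and set $U=\{u:\pi_l(u)\le v\}$. Put $u^*=\pi_l^{-1}(v)$ and $p=B(x_\Pi,y_b)$. From $\langle p,\bar a\rangle\ge-2\varepsilon$ we get $p_0\le\eta+2\varepsilon\le2\eta$. Also,
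$$\sum_{u\ge1}p_u(a_u-b_u)\ge-4\varepsilon\ge-\eta\rho^l,\qquad a_u-b_u\le\rho^l\bigl(\eta-\mathbf 1\{u\ne u^*\}\bigr).$$
Hence the states other than $0$ and $u^*$ have total mass at most $2\eta$, and
$$p_{u^*}\ge1-4\eta . \tag{3}$$

Now draw $\Pi$ uniformly, and draw one row $i$ of $B$ from $x_\Pi$. List the $Lq$ variables $\pi_l^{-1}(v)$ by increasing $l$ and, within a level, by decreasing $v$. The variables preceding $\pi_l^{-1}(v)$ determine the column used above. By (3), a state sampled from $B(i,y_b)$ equals $\pi_l^{-1}(v)$ with probability at least $1-4\eta$.

By Fano's inequality, the entropy of each variable, given $i$ and its predecessors, is at most $\ln2+4\eta\ln q<5$. If $B$ has $m$ rows, the chain rule gives
$$\ln m\ge H(\Pi)-H(\Pi\mid i)\ge L(\ln q!-5q)\ge Lq(\ln q-6).$$
Since $L=\ln(1/\varepsilon)/\ln(n\ln q)-O(1)$, the bound follows. ∎

### 3.3 The A Posteriori Metric

The a priori distance tests a table against valuations. We show that the a posteriori distance tests it against convex sets of distributions, of which there are many more.

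For nonempty compact convex sets $P,P'\subseteq\mathrm{Dist}(S)$, let
$$\mathrm{exc}(P',P)=\max_{p'\in P'}\min_{p\in P}\tfrac12\|p-p'\|_1 .$$
This quantity satisfies the triangle inequality. Let $P_A(x)$ be the convex hull of the distributions $A(x,j)$. Let $g_P$ be the test on $[0,1]^S$ given by $g_P(k)=\min_{p\in P}\langle p,k\rangle$.

**Lemma 3.9.** *We have $V_A(g_P)=-\min_x\mathrm{exc}(P_A(x),P)$, and*
$$[A\cong B]=\sup_P|V_A(g_P)-V_B(g_P)| .$$

*Proof.* For distributions, $\frac12\|p-p'\|_1=\max_{k\in[0,1]^S}\langle p-p',k\rangle$. By the minimax theorem, the minimum of this over $p\in P$ is $\max_k(g_P(k)-\langle p',k\rangle)$. This is convex in $p'$, so its maximum on $P_A(x)$ is attained at some $A(x,j)$. The first identity follows.

By definition, $[A\sqsubseteq B]=\max_x\min_{x'}\mathrm{exc}(P_B(x'),P_A(x))$. The triangle inequality gives $V_A(g_P)-V_B(g_P)\le[A\sqsubseteq B]$ for all $P$. Equality holds for $P=P_A(x)$ with $x$ a maximizer, since then $V_A(g_P)=0$. Exchanging $A$ and $B$ gives the second identity. ∎

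We use Bronshtein's theorem [3]: for $d\ge2$, the nonempty compact convex subsets of a bounded convex set in $\mathbb R^d$ have an $\varepsilon$-net, in the Hausdorff metric, with $\exp(O(\varepsilon^{-(d-1)/2}))$ members.

**Theorem 3.10.** *Under the a posteriori distance:*

1. *Every table is within $\varepsilon$ of one of its subtables of size $\exp(O(\varepsilon^{-(n-2)/2}))$.*
2. *For every $\gamma$, there is a $\gamma$-weak table such that every table within $\varepsilon$ of it has size $\exp(\Omega(\varepsilon^{-(n-2)/2}))$.*

*Proof.* By Lemma 3.9, $V_A(g_P)$ is 1-Lipschitz in $P$, for the Hausdorff metric of $\frac12\|\cdot\|_1$. Apply Lemma 3.1, with error $\varepsilon/3$, to an $(\varepsilon/3)$-net given by Bronshtein's theorem with $d=n-1$. This proves part 1.

For part 2, we start from the usual packing of a sphere by caps [8]. The vectors in $\mathbb R^S$ with coordinate sum $0$ form a space of dimension $D+1$. It contains unit vectors $v_1,\dots,v_T$, with $T=\Omega(\varepsilon^{-D/2})$, such that $\langle v_t,v_{t'}\rangle\le1-\varepsilon$ for $t\ne t'$.

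Choose a family $\mathcal C$ of $\lfloor e^{T/64}\rfloor$ subsets of $\{1,\dots,T\}$ with $|U'\setminus U|\ge T/8$ for all distinct members $U,U'$. Independent uniform subsets work with positive probability, since each ordered pair fails with probability at most $e^{-T/32}$. Put $\lambda=\gamma/\sqrt n$, and define a $\gamma$-weak table with rows $\mathcal C$ and columns $1,\dots,T$ by
$$A(U,t)=\upsilon+\lambda\bigl(1-\varepsilon+\varepsilon\mathbf 1\{t\in U\}\bigr)v_t .$$
Let $P_U$ be the convex hull of row $U$. For nonempty $F\subseteq\mathcal C$, let $A_F$ keep the rows in $F$ and all columns.

If $U\in F$, then $V_{A_F}(g_{P_U})=0$. Suppose that $U\notin F$, and let $x\in\mathrm{Dist}(F)$. Averaging over $t$, some $t\notin U$ belongs to a row drawn from $x$ with probability at least $1/8$. For this $t$,
$$\langle A(x,t)-\upsilon,v_t\rangle\ge\lambda(1-7\varepsilon/8),\qquad \langle p-\upsilon,v_t\rangle\le\lambda(1-\varepsilon)\quad\text{for all }p\in P_U .$$
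Thus $V_{A_F}(g_{P_U})\le-\lambda\varepsilon/16$.

By Lemma 3.9, the $2^{|\mathcal C|}-1$ tables $A_F$ are pairwise at distance at least $\lambda\varepsilon/16$. If each is within $\lambda\varepsilon/64$ of a table of size $m$, Lemma 2.1 gives $m^2\log(1/\varepsilon)=\Omega(e^{T/64})$. Rescaling $\varepsilon$ proves part 2. ∎

## 4. Discussion

Our bounds concern one step of a game, and they extend directly to a bounded number of steps. In a structure with $n$ states, replace the table at each state by one within a priori distance $\varepsilon$. Then a fixpoint-free formula of the quantitative $\mu$-calculus of [7], with at most $t$ nested predecessor operators, changes in value by at most $t\varepsilon$. This follows by induction on the formula. All connectives are nonexpansive, and the operator of player 2 is $k\mapsto1-\mathrm{Pre}_A(1-k)$, so each predecessor operator adds at most $\varepsilon$ to the error. By Theorem 3.4, one choice of $O((t/\varepsilon)^n\log(t/\varepsilon))$ moves per state therefore preserves all these formulas within $\varepsilon$.

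For formulas with fixpoints, deletion admits no such bound, even for a single reachability goal.

**Theorem 4.1.** *For every $m\ge2$ there is a deterministic reachability game with three states and $m$ moves per player at its initial state, whose value is $1/2$, and in which every proper subtable at that state gives value $0$ or $1$.*

*Proof.* The moves are the elements of $\mathbb Z/m\mathbb Z$. The pair $(i,j)$ leads to the target if $j=i$, leads to a losing sink if $j=i+1$, and otherwise repeats the initial state. Uniform play by either player sends the game to each sink with probability $1/m$ per round, so the value is $1/2$.

Let a proper subtable keep rows $I'$ and columns $J'$. If some $j\in J'$ is not in $I'$, player 2 plays $j$ forever, and the value is $0$. Otherwise $J'\subseteq I'$, and $J'$ is a proper subset. After a rotation, $J'\subseteq\{1,\dots,m-1\}$. Let player 1 play each $i\in J'$ with probability proportional to $C^i$. Against every kept column, reaching the target has positive probability and is at least $C$ times as likely as losing. Player 1 thus wins with probability at least $C/(C+1)$, for every $C>0$. ∎

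The reductions of Section 3 preserve values. They do not promise that an optimal move of the small game is good against the moves that were removed. It is this difference from [2, 11] that allows bounds independent of the original size.

The halving of the exponent in Theorem 3.7 has an analogue in approximation by neural networks, where width $m$ can fit about $m^2$ sample values [14]. In our setting the entries must be probability distributions, and the two indices of an entry are chosen by adversaries. The probes make it unprofitable for either of them to lie.

## 5. Conclusions

We have bounded the number of moves needed to approximate one step of a concurrent game. For $n\ge5$, the different forms of the question already separate on the $\gamma_n$-weak tables, where the worst-case sizes are as follows.

| Operation | Distance | Size |
|---|---|---|
| replacement | a priori | $\varepsilon^{-(n-2)/2}$, up to a factor $O(\sqrt{\log(1/\varepsilon)})$ |
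| replacement | pure | $\Theta(\varepsilon^{-(n-2)})$ |
| deletion | a priori | $\Theta(\varepsilon^{-n}\log(1/\varepsilon))$ |
| either | a posteriori | $\exp(\Theta(\varepsilon^{-(n-2)/2}))$ |

The last three lines also hold for unrestricted tables. For large $n$ the first does not: the exponent then lies between $\alpha_n=(1-o(1))n$ and $n-2$. Its exact value remains open, as does the exact order of growth for a priori deletion when $n$ is 3 or 4.

## References

1. M. Akian, S. Gaubert, A. Hochart. Minimax representation of nonexpansive functions and application to zero-sum recursive games. *J. Convex Anal.* 25, 2018. arXiv:1605.04518.
2. I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199, 1994.
3. E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.
4. E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.
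5. K. Chatterjee, L. de Alfaro, R. Majumdar, V. Raman. Algorithms for game metrics. *Log. Methods Comput. Sci.* 6(3), 2010.
6. C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.* 39, 2009.
7. L. de Alfaro, R. Majumdar, V. Raman, M. Stoelinga. Game refinement relations and metrics. *Log. Methods Comput. Sci.* 4(3:7), 2008.
8. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
9. M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.* 3, 1990.
10. P. Klein, N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* 44, 2015.
11. R. J. Lipton, N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.
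12. P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. System Sci.* 57, 1998.
13. T. Sandholm, S. Singh. Lossy stochastic game abstraction with bounds. *ACM Conference on Electronic Commerce*, 2012.
14. Z. Shen, H. Yang, S. Zhang. Nonlinear approximation via compositions. *Neural Networks* 119, 2019.
15. L. S. Shapley. Stochastic games. *Proc. Natl. Acad. Sci. USA* 39, 1953.
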